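# Modeling geometric–optical illusions: Sharp ranges for a unique percept

Claude

*Autonomous unpublished manuscript*

**Abstract** — Ehm and Wackermann model the percept of a straight target of length $\ell$, drawn over a context with unit direction field $v$, as the minimizer of a weighted length with strength parameter $\alpha$. For a Riemannian variant they constructed a geodesic when $\alpha$ is sufficiently small. Solvability of the original problem was left open. We treat global minimizers of both problems, for $C^2$ contexts defined around a certain ellipse enclosing the target. For every $0<\alpha<1$, the original problem has exactly one solution if
$$\ell^2\max\|\partial_2^2(v\otimes v)\|<\frac{4(1-\alpha)}{\alpha}\arctan^2\sqrt{\frac{1-\alpha}{2\alpha}},$$
where $\partial_2$ is the derivative across the target and the maximum is taken over the ellipse. The right-hand side is best possible for each $\alpha$. For the Riemannian problem we obtain a curvature criterion with best possible constant for every $\alpha>0$. In an explicit smaller range, of optimal order, both minimizers have the predicted first-order shape, with an error bound that involves no derivative of the context along the target.

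## 1 Introduction

In illusions of Hering type a straight line, the *target*, looks bent when it crosses a family of curves, the *context*. Ehm and Wackermann [5] describe the percept as a compromise between being short and crossing the context at right angles. They formulate a variational problem VP and a Riemannian variant GP, both depending on a strength parameter $\alpha$.

Their main result [5, Propositions 3 and 4] concerns $C^2$ contexts and sufficiently small $\alpha$. A Picard iteration converges to a solution of the Euler–Lagrange equation of GP. This solution equals $\tau+\alpha\sigma+O(\alpha^2)$, where $\tau$ is the target and $\sigma$ is an explicit *shape*. The same approximation satisfies the Euler–Lagrange equation of VP up to $O(\alpha^2)$. Existence of exact solutions for VP is left open there (footnote 5), and global minimality and uniqueness are not established for either problem. In the example worked out in [5], the proof requires $\alpha<0.0045$, whereas the mean measured value is $0.05$.

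Later work extends the model to circular targets [6], or derives a metric from models of the visual cortex [7, 8]. To our knowledge, the range of $\alpha$ in which VP or GP defines a unique percept has not been determined.

We give such ranges with best possible constants: for VP and all $0<\alpha<1$ in Proposition 2, our main result, and for GP and all $\alpha>0$ in Proposition 3. Proposition 4 proves the approximation result for the global minimizers of both problems. Section 2 fixes the setting and Section 3 states the results. Section 4 applies them to the contexts of [5], and Section 5 discusses methods and limitations. The proofs are collected in the Appendix.

## 2 Variational problems for Hering type illusions

The context is a $C^1$ unit vector field $v$ on an open set $\Xi\subseteq\mathbb R^2$, with rotation $\omega=\partial_1v_2-\partial_2v_1$. We choose coordinates in which the target $\tau$ runs from $\tau_0=(0,0)$ to $\tau_1=(\ell,0)$. Let $\mathcal X$ be the set of regular $C^2$ curves in $\Xi$ from $\tau_0$ to $\tau_1$, identified up to reparameterization.

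**Variational problems [VP] and [GP].** *Minimize over $\mathcal X$, respectively,*
$$J(x)=\int\Big(|\dot x|+\alpha\frac{\langle\dot x,v(x)\rangle^2}{|\dot x|}\Big)dt,\qquad L_G(x)=\int\sqrt{|\dot x|^2+2\alpha\langle\dot x,v(x)\rangle^2}\,dt .$$

A *solution* always means a global minimizer. An *extremal* is a curve in $\mathcal X$ that satisfies the Euler–Lagrange equation.

Both functionals dominate Euclidean length and are at most $(1+\alpha)\ell$ on $\tau$. Hence only curves in the ellipse
$$E_\alpha=\{\xi:\ |\xi-\tau_0|+|\xi-\tau_1|\le(1+\alpha)\ell\}$$
can compete. **We assume throughout that $E_\alpha\subset\Xi$.** This holds if $\Xi=\mathbb R^2$, as in the analysis of [5]. It also holds for small $\alpha$ whenever $\Xi$ contains $\tau$.

Near $E_\alpha$ write $v=(\cos\theta,\sin\theta)$. For a curve with arc length $s$ and unit tangent $\rho=(\cos\psi,\sin\psi)$, put $\varphi=\psi-\theta$. Both functionals have the form $\int n(\varphi)\,ds$, with
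$$n=1+\alpha\cos^2\varphi\quad\text{(VP)},\qquad n=\sqrt{1+2\alpha\cos^2\varphi}\quad\text{(GP)}.$$
On the graph of a function $u$ with slope $p=u'$, the functional is $\int_0^\ell\Phi(t,u,p)\,dt$, where
$$\Phi(t,u,p)=n\big(\arctan p-\theta(t,u)\big)\sqrt{1+p^2}.$$

## 3 Analysis of the variational problems

### 3.1 Solvability

**Proposition 1.** *GP has a solution for every $\alpha\ge0$, and VP has one for $0\le\alpha<1$. If $\alpha\ge1$ and $v$ is a nonconstant context on $\mathbb R^2$, there is a target for which VP has no solution.*

The existence part is a standard application of the direct method. The second part explains why we consider VP only for $\alpha<1$.

### 3.2 The sharp range for problem VP

From now on $v$ is $C^2$. We measure its variation across the target by
$$\Lambda=\max_{E_\alpha}\|\partial_2^2(v\otimes v)\|=\max_{E_\alpha}\sqrt{4(\partial_2\theta)^4+(\partial_2^2\theta)^2},\tag{1}$$
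where $\|\cdot\|$ is the operator norm. Put
$$\Lambda_*(\alpha)=\frac{4(1-\alpha)}{\alpha}\arctan^2\sqrt{\frac{1-\alpha}{2\alpha}} .$$

**Proposition 2.** *Let $0<\alpha<1$.*

*(a) If $\Lambda\ell^2<\Lambda_*(\alpha)$, then VP has exactly one solution. It is a graph over the target, and it is the only extremal with $J\le(1+\alpha)\ell$.*

*(b) For every $\Lambda_0>\Lambda_*(\alpha)/\ell^2$ there is a smooth context on $\mathbb R^2$ with $\Lambda=\Lambda_0$ for which VP has at least two solutions.*

The threshold decreases in $\alpha$. It behaves like $\pi^2/\alpha$ as $\alpha\to0$ and like $2(1-\alpha)^2$ as $\alpha\to1$. Some rounded values are:

| $\alpha$ | 0.05 | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|---|
| $\Lambda_*(\alpha)$ | 120.1 | 46.0 | 14.6 | 6.3 | 1.5 |

### 3.3 The sharp range for problem GP

For GP the relevant quantity is $\mathfrak C=v_1\partial_2\omega-v_2\partial_1\omega-\omega^2$. It appears in [5] in the leading term of the Gaussian curvature.

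**Proposition 3.** *Let $\alpha>0$.*

*(a) If $2\alpha\ell^2\max_{E_\alpha}\mathfrak C<\pi^2$, then GP has exactly one solution. It is the only extremal with $L_G\le\sqrt{1+2\alpha}\,\ell$.*

*(b) If $2\alpha\ell^2k^2>\pi^2$, then the context $\theta=k\xi_2$ has $\max\mathfrak C=k^2$, and GP has at least two solutions for it.*

### 3.4 Shape of the perceptual distortion

Let $\Pi$ subtract from a function on $[0,\ell]$ its mean. The normal component $\sigma_2$ of the shape in [5, eq. (16)] vanishes at $0$ and $\ell$, and satisfies $\sigma_2''=-\partial_1\sin2\theta-\sin2\theta\,\partial_2\theta$ along $\tau$. Equivalently,
$$\sigma_2'=-\Pi\Big[\sin2\theta(t,0)+\int_0^t(\sin2\theta\;\partial_2\theta)(r,0)\,dr\Big].\tag{2}$$
For either problem, define an iteration on slopes by $p_0=0$ and $p_{j+1}=\mathcal Tp_j$, where
$$\mathcal Tp=\Pi\Big[p-\Phi_p+\int_0^t\Phi_u\Big].$$
The derivatives of $\Phi$ are evaluated along the graph of $u(t)=\int_0^tp$.

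**Proposition 4.** *There is an absolute constant $c$ with the following property. Put $\mu=\sqrt{1+\Lambda\ell^2}$ and suppose $0<c\alpha\mu^2<1$. Then each of VP and GP has exactly one solution. It is the graph of a function $u$ satisfying*
$$\|p_j-u'\|_\infty\le3\alpha\mu\,(c\alpha\mu^2)^j\quad(j\ge0),\qquad\|u'-\alpha\sigma_2'\|_\infty\le4c\,\alpha^2\mu^3 .$$

Thus the first-order equivalence of the two models holds for their global minimizers. Neither the range nor the error depends on derivatives of $v$ along the target. The smallness condition on $\alpha\Lambda\ell^2$ has the optimal order, since the examples in Propositions 2(b) and 3(b) show that uniqueness can fail once $\alpha\Lambda\ell^2>\pi^2$.

## 4 Examples

We consider the three types of contexts in [5, Section 4]. As there, the horizontal target is now centered at the origin.

**Type 1** (vertical shifts of the graph of a smooth function $q$). Here $\theta=\arctan q'(\xi_1)$, so $\Lambda=0$. VP has a unique solution for every $\alpha<1$ and every $\ell$. The bounds of Proposition 4 do not depend on $q$, however rapidly it oscillates.

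**Type 2** (dilations). Here $\theta=\arctan\big((a+\xi_2)\,q'(\xi_1)/q(\xi_1)\big)$, and (1) gives $\Lambda\le2\max(q'/q)^2$. Figure 2 of [5] uses $q(t)=1+\sin^2\pi t$, $a=0.239$ and $\ell=1$. With this formula for $q$ on the whole line, $\Lambda\le\pi^2$. Since $\Lambda_*(0.24)>10.2$, VP has a unique solution for all $\alpha\le0.24$.

For comparison, the proof in [5] requires $\alpha<(48M\ell)^{-1}$, where $M$ bounds the Jacobian of $v$. At the center $\partial_1v_2=2\pi^2a$, which forces $\alpha<0.0045$.

**Type 3** (concentric circles). Let the center have distance $d>0$ from $E_\alpha$. Then $\mathfrak C=0$ and $\Lambda\le2/d^2$. So GP has a unique solution, and so does VP if $\alpha<1$ and $2\ell^2/d^2<\Lambda_*(\alpha)$. The same holds for Hering's pattern of concurrent lines.

## 5 Discussion

Riccati comparison is a classical way of finding optimal uniqueness intervals for boundary value problems. It is associated with de la Vallée Poussin's problem; see [2], and [12] for planar systems. Those results use uniform bounds on the coefficients. In VP the coefficients along a tilted extremal can be worse, pointwise, than in the critical example. The main new step is to show that the Euler–Lagrange equation compensates for this loss on average (Lemmas 3 and 4).

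The continuation in Lemma 1 is akin to the lifting arguments of Hadamard and Klingenberg (see [4]), applied here to the strength parameter. The device used for inequality (8) is familiar from proofs of Opial's inequality [11]. The exact curvature formula (16) is known from the theory of nematic sheets [1, 10]. The iteration of Section 3.4 adapts that of [5].

The results have the following limitations.

1. The thresholds are optimal over all contexts with a given $\Lambda$, or a given $\max\mathfrak C$. An individual context may have a unique percept beyond them. We do not treat the cases of equality.
2. Convergence of the iteration is proved only in the smaller range of Proposition 4, whose constant we have not computed.
3. As in [5], the context is a continuous field and the endpoints are fixed.

## Appendix

### A1. Extremals, existence and continuation

The integrand $F(x,\dot x)=n(\varphi)|\dot x|$ has $\nabla_{\dot x}F=n\rho+n'\rho^\perp$ and $\nabla_xF=-|\dot x|\,n'\nabla\theta$. The Euler–Lagrange equation is therefore equivalent to
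$$(n+n'')\frac{d\psi}{ds}=n''\langle\nabla\theta,\rho\rangle-n'\langle\nabla\theta,\rho^\perp\rangle.\tag{3}$$
Its vertical component reads
$$\frac{dQ}{ds}=-n'\,\partial_2\theta,\qquad Q=n\sin\psi+n'\cos\psi.\tag{4}$$
We have $n+n''=1-\alpha+3\alpha\sin^2\varphi$ for VP, and $n+n''=(1+2\alpha)/n^3$ for GP.

*Proof of Proposition 1.* In the cases where existence is claimed, $n+n''>0$. Hence $F$ is convex in $\dot x$, and $F^2$ has positive definite Hessian in $\dot x\neq0$.

The direct method [3] gives a minimizer among Lipschitz curves in the compact set $E_\alpha$, and hence among those in $\Xi$. Parameterized with constant $F$-speed, it also minimizes $\int F^2$. By the integrated Euler–Lagrange equation, $\nabla_{\dot x}F^2$ is a primitive of $\nabla_xF^2$. The map $(x,\dot x)\mapsto(x,\nabla_{\dot x}F^2)$ is a $C^1$ diffeomorphism off the zero section. So $\dot x$ is continuous, and then, by the same equation, $C^1$. The minimizer thus belongs to $\mathcal X$.

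Now let $\alpha\ge1$ and let $v$ be nonconstant on $\mathbb R^2$. The rotation $\omega=\langle\nabla\theta,v\rangle$ does not vanish identically, for otherwise the context lines would be disjoint complete straight lines and $v$ would be constant. Choose a flow box in which $\omega\ne0$. Take $\tau_0,\tau_1$ on one context line of the box, so close together that $E_\alpha$ lies in the box.

Apply Rolle's theorem to the transverse coordinate of the box. It shows that a solution would be tangent to $v$ at some point. At that point $n+n''=1-\alpha$, $n'=0$ and $n''=-2\alpha$. For $\alpha>1$ this violates Legendre's necessary condition $n+n''\ge0$. For $\alpha=1$, equation (3) gives $\omega=0$, again a contradiction. $\square$

Write $I_\beta=\int n_\beta\,ds$ for either functional at strength $\beta$. Put $\Gamma=(1+\alpha)\ell$ for VP and $\Gamma=\sqrt{1+2\alpha}\,\ell$ for GP. Every solution at strength $\alpha$ has $I_\alpha\le\Gamma$.

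**Lemma 1.** *Let $v$ be $C^2$, and let $\alpha<1$ in the case of VP. Suppose that, for $0<\beta\le\alpha$, the endpoints are not conjugate along any $I_\beta$-extremal with $I_\beta\le\Gamma$. Then there is exactly one $I_\alpha$-extremal with $I_\alpha\le\Gamma$.*

*Proof.* Existence follows from Proposition 1. Let $\mathcal M$ be the set of pairs $(\beta,x)$ such that $0\le\beta\le\alpha$ and $x$ is an $I_\beta$-extremal with $I_\beta(x)\le\Gamma$.

Equation (3) is a $C^1$ differential equation, so $x$ is determined by $\beta$, its initial direction $\psi(0)$ and its length $L\in[\ell,\Gamma]$. All these curves lie in $E_\alpha$. Hence $\mathcal M$ is compact in these coordinates.

Non-conjugacy means that $(\psi(0),L)\mapsto x(L)$ has invertible derivative. This also holds at $\beta=0$, where $\tau$ is the only extremal. By the implicit function theorem, each point of $\mathcal M$ lies on a locally unique $C^1$ branch $\beta\mapsto x_\beta$ of extremals. As the first variation vanishes,
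$$\frac{d}{d\beta}I_\beta(x_\beta)=\int_{x_\beta}\partial_\beta n_\beta\,ds\ge0 .$$
So the branch stays in $\mathcal M$ when $\beta$ decreases. By compactness and local uniqueness it continues to $\beta=0$.

Take two branches starting at $\beta=\alpha$. They agree on an open and closed subset of $[0,\alpha]$ that contains $0$, and hence they agree at $\alpha$. $\square$

### A2. Uniqueness for problem VP

Fix $k>0$ with $2k^2\ge\Lambda$, and put
$$\varepsilon=\frac{2\alpha}{1+\alpha},\qquad b^2=\frac{2\alpha}{1-\alpha}=\frac{\varepsilon}{1-\varepsilon},\qquad\ell_*(\alpha)=\frac{2\operatorname{arccot}b}{bk},$$
with $b>0$. Then $2k^2\ell_*^2=\Lambda_*(\alpha)$. Along a curve we use the abbreviations
$$y=\sin^2\varphi,\qquad e=\sqrt{y(1-y)},\qquad S=|\sin\psi|,\qquad C=\cos\psi,$$
$$f=\frac n{1+\alpha}=1-\frac{\varepsilon y}2,\qquad D=f+f''=1-\varepsilon+\frac32\varepsilon y,\qquad N=\frac D{1-\varepsilon}.$$
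Primes on $f$ and $n$ refer to $\varphi$. In particular $|f'|=\varepsilon e$ and $f''=-\varepsilon\cos2\varphi$.

Call an extremal *short* if
$$T:=\int f\,ds<\ell_*(\alpha)\quad\text{and}\quad4(\partial_2\theta)^4+(\partial_2^2\theta)^2\le4k^4\ \text{ along it}.$$
On a short extremal $|\partial_2\theta|\le k$. We shall also use the parameter $r\in[0,T]$ given by $dr=f\,ds$. Our aim is to show that the endpoints of a short extremal are not conjugate.

**Lemma 2.** *On a short extremal $|Q|\le\sqrt\varepsilon$. The extremal is a graph over $\tau$, and its slope $p=\tan\psi$ satisfies*
$$n|p|\le\sqrt\varepsilon\,\sqrt{1+p^2}+2\alpha e.\tag{5}$$

*Proof.* Put $\eta=\sqrt\varepsilon$ and $\vartheta=\operatorname{arccot}b$, so that $\cos\vartheta=\eta$. From $\vartheta\le2\tan(\vartheta/2)$ we get $k\ell_*=2\vartheta\tan\vartheta\le4(1-\eta)/\eta$.

Since $n=y+(1+\alpha)(1-y)\ge2e\sqrt{1+\alpha}$, equation (4) gives $|dQ/dr|\le k\alpha\sqrt{1+\alpha}$. If $\bar Q$ is the mean of $Q$ with respect to $r$, it follows that
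$$|Q-\bar Q|\le\tfrac12k\ell_*\,\alpha\sqrt{1+\alpha}\le h:=\eta(1-\eta)(1+\alpha)^{3/2}.$$

Write $n=(1+\alpha/2)\,g$, where $g=1+\frac\alpha{2+\alpha}\cos2\varphi$. Then $|g^2-1|\le\alpha|\cos2\varphi|$. The endpoint condition $\int\sin\psi\,ds=0$ becomes $\int g^{-2}(Q-n'C)\,dr=0$. Subtracting $\int(Q-\bar Q)\,dr=0$ gives
$$\int g^{-2}\big[\bar Q-n'C-(Q-\bar Q)(g^2-1)\big]\,dr=0.$$
The last two terms in the bracket are together bounded by $\alpha(|\sin2\varphi|+h|\cos2\varphi|)\le\alpha\sqrt{1+h^2}$. So $|\bar Q|\le\alpha\sqrt{1+h^2}$, and
$$|Q|\le\alpha+h(1+\alpha h/2).\tag{6}$$

Direct substitution gives
$$\eta-\alpha=\frac{h(1+\eta/2)}{\sqrt{1+\alpha}},\qquad h\sqrt{1+\alpha}=\frac{\eta(1-\alpha^2)}{1+\eta}\le\frac{1-\alpha^2}2.$$
Thus (6) implies $|Q|\le\eta$ provided that $\sqrt{1+\alpha}+\alpha(1-\alpha^2)/4\le1+\eta/2$. After subtracting $1$ and dividing by $\alpha$, this follows from
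$$\frac1{1+\sqrt{1+\alpha}}+\frac{1-\alpha^2}4\le\frac12-\frac\alpha{12}+\frac{1-\alpha^2}4\le\frac{7-3\alpha}8\le\frac2{1+3\alpha}\le\frac\eta{2\alpha}.$$
The four steps use, in order, convexity on $[0,1]$, the inequality $6\alpha^2-7\alpha+3>0$, the inequality $(1-\alpha)^2\ge0$, and $2\sqrt{2\alpha(1+\alpha)}\le1+3\alpha$.

A vertical tangent would give $|Q|=n\ge1$. Hence $C$ never vanishes, and it is positive because $\int C\,ds=\ell$. Finally, $np=Q/C-n'$ gives (5). $\square$

Define $P=2f-(1-\varepsilon)/f$ and
$$(\kappa,\lambda)=\begin{cases}(1+\frac32\varepsilon,\ 1-\frac y2)&\text{if }\varepsilon\le\frac12,\\[2pt](2,\ f)&\text{if }\varepsilon>\frac12,\end{cases}\qquad W=S^2(P-\varepsilon\lambda C^2)-\frac{\varepsilon e^2}\lambda.\tag{7}$$
In both cases $\kappa\in[1,2]$ is a constant and $1-y/2\le\lambda\le f$.

**Lemma 3.** *On a short extremal $\int W\,ds\le0$.*

*Proof.* We first show that for $T\le\ell_*$ and $u\in H_0^1(0,T)$,
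$$\varepsilon\int_0^T(|u'|+k|u|)^2\,dr\le\int_0^Tu'^2\,dr.\tag{8}$$
Equivalently, $\int(u'^2-2b^2k|uu'|-b^2k^2u^2)\,dr\ge0$. On $[0,T/2]$, replacing $u$ by $w(r)=\int_0^r|u'|$ can only decrease this integral. Expanding $\int(w'-bk\cot(bkr)\,w)^2dr\ge0$ gives
$$\int_0^{T/2}(w'^2-2b^2kww'-b^2k^2w^2)\,dr\ge bk\big(\cot(bkT/2)-b\big)\,w(T/2)^2\ge0 .$$
The other half of the interval is symmetric. This proves (8).

Let $u$ now be the vertical coordinate of the extremal, and put $U=k|u|$. Integrating $d(Qu)/ds$ with the help of (4), and applying (8) in the parameter $r$, we obtain
$$\int\big[fS^2-\varepsilon e(SC+U)\big]ds\le0,\qquad\int\big[\varepsilon f(S/f+U)^2-S^2/f\big]ds\le0.$$
Twice the first integrand plus the second equals
$$PS^2+\varepsilon\big[2SU+fU^2-2e(SC+U)\big].$$
Since $0<\lambda\le f\le1$, the bracket is at least
$$\lambda(SC+U)^2-\lambda S^2C^2-2e(SC+U)\ge-\lambda S^2C^2-e^2/\lambda.$$
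So the combined integrand is at least $W$. $\square$

Put
$$Z=\frac{1+p^2}N,\qquad R=\frac{p^2+\max(1,D)}N\ge Z.$$
The following pointwise inequality is proved in A3.

**Lemma 4.** *Let $0<\alpha<1$, $0\le y\le1$ and $|\psi|<\pi/2$. If (5) holds, then $R\le f+\kappa W$.*

Lemmas 2 to 4 show that on a short extremal
$$\int R\,ds\le T<\ell_*.\tag{9}$$

**Lemma 5.** *The endpoints of a short extremal are not conjugate.*

*Proof.* Normalize the graph Lagrangian as $\hat\Phi=\Phi/(1+\alpha)=f/C$. Put $a_1=\partial_2\theta/k$ and $a_2=\partial_2^2\theta/(2k^2)$, so that $a_1^4+a_2^2\le1$. Differentiation gives
$$\hat\Phi_{pp}=DC^3,\qquad\hat\Phi_{pu}=\varepsilon kB,\qquad\hat\Phi_{uu}=-\varepsilon k^2A/C,$$
where
$$A=a_1^2\cos2\varphi-a_2\sin2\varphi,\qquad B=a_1(\sin\varphi\cos\varphi\sin\psi+\cos2\varphi\cos\psi).$$
By Cauchy–Schwarz, $A\le1$ and $B^2\le a_1^2(1-3e^2)\le1$. We claim that
$$DA+\varepsilon B^2\le\max(1,D).\tag{10}$$
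If $y\le\frac12$, then $3e^2\ge\frac32y$, and the left side is at most $D+\varepsilon(1-\frac32y)=1$. If $y\ge\frac12$, we use $D\ge\frac32\varepsilon y$ to get
$$D(1-2y)+\varepsilon(1-3e^2)\le\varepsilon(1-\tfrac32y)=1-D.$$
The left side of (10) is then at most $(1-D)a_1^2+D\le\max(1,D)$. This proves the claim.

By (10) and $\varepsilon B^2\le1$, we have $DA+\varepsilon B^2(1+p^2)\le NR$. Dividing by $D$ gives $A+b^2B^2Z\le(1+b^2)R$. Since $Z\le R$ and $|B|\le1$, it follows that
$$A+Z(\zeta-bB)^2\le R\,\big(1+(|\zeta|+b)^2\big)\qquad(\zeta\in\mathbb R).\tag{11}$$

Suppose a nontrivial Jacobi field $w(t)$ vanishes at $0$ and has its next zero in $(0,\ell]$. Between these zeros put
$$\zeta=\frac{\hat\Phi_{pp}\,w'/w+\hat\Phi_{pu}}{(1-\varepsilon)bk}.$$
This function runs from $+\infty$ to $-\infty$. The Jacobi equation $(\hat\Phi_{pp}w'+\hat\Phi_{pu}w)'=\hat\Phi_{pu}w'+\hat\Phi_{uu}w$, together with $dt=C\,ds$, gives
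$$-\frac{d\zeta}{ds}=bk\big[A+Z(\zeta-bB)^2\big].$$
By (11) and $R>0$,
$$\int R\,ds\ge\frac1{bk}\int_{-\infty}^\infty\frac{d\zeta}{1+(|\zeta|+b)^2}=\ell_*,$$
contrary to (9). $\square$

*Proof of Proposition 2(a).* Choose $k>0$ with $\Lambda\le2k^2<\Lambda_*(\alpha)/\ell^2$. Then $\ell<\ell_*(\alpha)$. The function $\beta\mapsto(1+\beta)\ell_*(\beta)$ is decreasing, because $(1+\beta)^2(1-\beta)/\beta$ and $\operatorname{arccot}\sqrt{2\beta/(1-\beta)}$ both are.

Let $0<\beta\le\alpha$. An $I_\beta$-extremal with $I_\beta\le(1+\alpha)\ell$ lies in $E_\alpha$ and satisfies $I_\beta/(1+\beta)<\ell_*(\beta)$. It is therefore short at strength $\beta$. Lemmas 5 and 1 give uniqueness, and Lemma 2 shows that the solution is a graph. $\square$

### A3. The pointwise inequality

*Proof of Lemma 4.* Put $H(X)=X+\kappa\varepsilon\lambda/(NX)$ for $X>0$, and
$$\Delta=f-\frac{\max(1,D)}N-\frac{\kappa\varepsilon e^2}\lambda,\qquad\Sigma=\frac\varepsilon8\max(4y-3,0).$$
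Since $p^2/N=S^2Z$ and $C^2=1/(NZ)$,
$$R-f-\kappa W=S^2\big(H(Z)-\kappa P\big)-\Delta .$$
It therefore suffices to prove
$$\Delta\ge\Sigma\qquad\text{and}\qquad H(Z)\le\kappa P+\Sigma.\tag{12}$$

*Step 1: the first inequality in (12).* If $y\ge\frac23$, then $D\ge1$, and
$$\frac\Delta\varepsilon\ge1-\frac y2-\frac{2y(1-y)}{1-y/2}=\frac{(1-\frac32y)^2}{1-y/2}\ge(1-\tfrac32y)^2\ge\frac\Sigma\varepsilon .$$
The last step uses $18y^2-28y+11>0$.

If $y\le\frac23$, then $\Sigma=0$, $D\le 1$ and $f-1/N=\varepsilon y(3-D)/(2D)$. Put $z=1-\frac32y\in[0,1]$, so that $D=1-\varepsilon z$. We have to show that
$$V:=3\lambda(2+\varepsilon z)-2\kappa(1-\varepsilon z)(1+2z)\ge0.$$

- For $\varepsilon\le\frac12$ we have $3\lambda=2+z$. With $\nu=\varepsilon z$,
$$V=(1-z)(2-3\varepsilon-5\nu)+3\varepsilon^2z+6\nu^2\ge(1-z)(\tfrac12-5\nu)+9\nu^2.$$
This is nonnegative if $\nu\le\frac1{10}$. Otherwise $1-z\le1-2\nu$ gives $V\ge\frac12-6\nu+19\nu^2>0$.
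- For $\varepsilon>\frac12$ we have $3\lambda=3-\varepsilon(1-z)$ and $\kappa=2$. The resulting expression for $V$ is concave in $\varepsilon$. It equals $9z^2$ at $\varepsilon=1$, and $(4-15z+17z^2)/4>0$ at $\varepsilon=\frac12$.

*Step 2: bounds on $Z$.* By (5), Cauchy–Schwarz and $n^2\ge1+2\alpha(1-y)$,
$$n^2p^2\le\big(\varepsilon(1+p^2)+2\alpha y\big)\big(1+2\alpha(1-y)\big)\le n^2\big(\varepsilon(1+p^2)+2\alpha y\big).$$
Hence
$$1/N\le Z\le Z_1:=(1+2\alpha y)/D.\tag{13}$$
We also have
$$Z\le2\qquad\text{if }y\le\tfrac12.\tag{14}$$
Indeed, $Z>2$ means $p^2-1>6\alpha y/(1-\alpha)$. This gives $4\alpha^2e^2\le\frac23\alpha(1-\alpha)(1-y)(p^2-1)$. Applying Cauchy–Schwarz to (5), we find
$$n^2p^2\le\big(\varepsilon+\tfrac23\alpha(1-\alpha)(1-y)\big)\,2p^2,$$
that is,
$$1+\tfrac13\alpha(2+4\alpha)(1-y)+\alpha^2(1-y)^2\le\frac{4\alpha}{1+\alpha}.$$
For $y\le\frac12$ this implies $11\alpha^3+15\alpha^2-32\alpha+12\le0$. But this cubic equals $11\alpha(\alpha-\frac12)^2+\big(26\alpha^2-\frac{139}4\alpha+12\big)$, and the last quadratic has negative discriminant. This proves (14).

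Since $H$ is convex, the second inequality in (12) need only be checked with $Z$ replaced by its lower bound $1/N$ and by one of its upper bounds. We do this by convexity in $y$. The function $P$ is concave in $y$. The functions $1/N$, $f/N$, $Z_1$ and $\lambda/(1+2\alpha y)$ are convex in $y$, since each is a decreasing quotient of affine functions with positive increasing denominator. We record that
$$P|_{y=0}=1+\varepsilon,\qquad P|_{y=1/2}=1-\frac\varepsilon2+\frac{3\varepsilon}{4-\varepsilon},\qquad P|_{y=1}=1+\alpha-\varepsilon.$$

*Step 3: the lower endpoint.* As $\kappa\ge1$ and $\lambda\le f$, it suffices to show $1/N\le P-\varepsilon f$. At $y=0$ equality holds. At $y=1$ the inequality reads
$$1-\varepsilon\le(1-\tfrac\varepsilon2)^2(1-\tfrac{\varepsilon^2}4)=1-\varepsilon+\tfrac{\varepsilon^3}4-\tfrac{\varepsilon^4}{16},$$
which is true.

*Step 4: the upper endpoint for $\varepsilon\le\frac12$.* We show, for $0\le y\le1$,
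$$H(Z_1)=\frac{1+2\alpha y}D+\frac{\kappa\varepsilon(1-\varepsilon)\lambda}{1+2\alpha y}\le\kappa P+\frac\varepsilon8(4y-3).\tag{15}$$
At $y=0$ this says $\frac1{1-\varepsilon}+\frac38\varepsilon\le(1+\frac32\varepsilon)(1+\varepsilon^2)$. It follows from $\frac1{1-\varepsilon}\le1+\varepsilon+\varepsilon^2+2\varepsilon^3$ and $\varepsilon^2\le\frac14$.

At $y=1$ we have $Z_1=1+\alpha$, and (15) becomes
$$\kappa+\frac{\kappa(1-\varepsilon)}{2(1+2\alpha)}\le\frac32(1+\alpha)+\frac18.$$
We use $\kappa(1-\varepsilon)\le(1+\frac\varepsilon2)(1-\varepsilon^2)$, the identity $(1+\frac\varepsilon2)/(1+2\alpha)=1-\frac\varepsilon2$, and $\alpha\ge\frac\varepsilon2+\frac{\varepsilon^2}4$. The right side then exceeds the left by at least
$$\tfrac18-\tfrac12\varepsilon+\tfrac78\varepsilon^2-\tfrac14\varepsilon^3\ge\tfrac18(1-2\varepsilon)^2\ge0.$$

*Step 5: the upper endpoint for $\varepsilon>\frac12$.* Now $\alpha>\frac13$. On $0\le y\le\frac12$ we use (14) and check that $H(2)=2+\varepsilon f/N\le2P$. This is clear at $y=0$. At $y=\frac12$ we have $D=f=1-\frac\varepsilon4$, so
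$$H(2)=2+\varepsilon(1-\varepsilon)\le2+\tfrac\varepsilon2\le2P.$$

On $\frac12\le y\le1$ we check (15). At $y=\frac12$, the inequalities $\alpha\le\varepsilon$, $1-\frac\varepsilon2\le f^2$ and $2\varepsilon/(1+\alpha)=\varepsilon(2-\varepsilon)\le1$ give
$$H(Z_1)-\frac{3\varepsilon}{2f}=\frac{1+\alpha-\frac32\varepsilon}f+\frac{2\varepsilon(1-\varepsilon)f}{1+\alpha}\le f+1-\varepsilon=2-\frac54\varepsilon.$$
This suffices, since $2P-\frac{3\varepsilon}{2f}=2-\varepsilon$ there.

At $y=1$, inequality (15) becomes
$$\frac{2\varepsilon(1-\varepsilon)}{(1+\alpha)(1+2\alpha)}\le(1+\alpha)(1-\varepsilon)^2+\frac\varepsilon8.$$
The left side is at most $\varepsilon(1-\varepsilon)\le\sqrt\alpha\,(1-\varepsilon)$. The right side is at least $\sqrt\alpha\,(1-\varepsilon)$, by the arithmetic–geometric mean inequality and $(1+\alpha)\varepsilon=2\alpha$. This completes the proof of (12). $\square$

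### A4. Gaussian curvature, and sharpness of both ranges

*Proof of Proposition 3(a).* Let $e^1,e^2$ be the Euclidean coframe dual to $v,v^\perp$, and put $a=\sqrt{1+2\beta}$. Then
$$de^1=\omega\,e^1\wedge e^2,\qquad de^2=(\operatorname{div}v)\,e^1\wedge e^2,\qquad d\theta=\omega e^1+(\operatorname{div}v)e^2.$$
The metric $I+2\beta\,v\otimes v$ has orthonormal coframe $ae^1,e^2$. Its connection form is
$$a\omega e^1+a^{-1}(\operatorname{div}v)e^2=(a-a^{-1})\,\omega e^1+a^{-1}d\theta.$$
Since $d(\omega e^1)=-\mathfrak C\,e^1\wedge e^2$, the Gaussian curvature is exactly
$$K_\beta=\frac{2\beta}{1+2\beta}\,\mathfrak C.\tag{16}$$
For $\beta\le\alpha$, the hypothesis gives $\Gamma^2\max_{E_\alpha}K_\beta<\pi^2$, where $\Gamma=\sqrt{1+2\alpha}\,\ell$. By Sturm comparison for the Jacobi equation $w''+K_\beta w=0$, an extremal with $I_\beta\le\Gamma$ has no conjugate points. Lemma 1 applies. $\square$

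*Proof of Propositions 2(b) and 3(b).* Consider $\theta=k\chi(\xi_1)\,\xi_2$, with $\chi$ smooth. This context is symmetric under reflection in the $\xi_1$-axis. A solution exists by Proposition 1. If it were unique, its arc length parameterization would be fixed by the reflection, so it would be $\tau$. It is therefore enough to show that the second variation at $\tau$,
$$\int_0^\ell\big[n(0)\,w'^2+n''(0)\,(w'-k\chi w)^2\big]dt,\tag{17}$$
is negative for some $w\in H_0^1(0,\ell)$. By density it is then negative for a smooth $w$.

For GP take $\chi=1$. Then $\mathfrak C=k^2\cos2k\xi_2$, and (17) equals $(1+2\alpha)^{-1/2}\int(w'^2-2\alpha k^2w^2)\,dt$. This is negative for $w=\sin(\pi t/\ell)$ when $2\alpha k^2\ell^2>\pi^2$.

For VP put $k=\sqrt{\Lambda_0/2}$ and $k_0=2\operatorname{arccot}b/(b\ell)$. The hypothesis says that $k>k_0$. Let $w(t)=\sin\big(bk_0\min(t,\ell-t)\big)$, and take for the moment $\chi(t)=\operatorname{sign}(t-\ell/2)$. Then (17) equals
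$$(1+\alpha)\int_0^\ell\big[w'^2-\varepsilon(|w'|+kw)^2\big]dt.$$
With $k_0$ in place of $k$ this vanishes, because $w$ gives equality throughout the proof of (8). So it is negative for $k>k_0$. It remains negative when $\chi$ is smoothed in a sufficiently small interval around $\ell/2$, keeping $|\chi|\le1$. By (1), the resulting context has $\Lambda=2k^2=\Lambda_0$. $\square$

### A5. Approximations

*Proof of Proposition 4.* By taking $c$ large, we may assume that $\alpha\le\alpha\mu\le\alpha\mu^2$ are smaller than any given absolute constant. Put $\delta=3\alpha\mu$. Let $\mathcal B$ be the set of continuous functions $p$ on $[0,\ell]$ with mean zero and $\|p\|_\infty\le\delta$. The corresponding graphs have length at most $(1+\delta^2/2)\ell\le(1+\alpha)\ell$, so they lie in $E_\alpha$.

For both problems $1\le n\le1+\alpha$, $|n'|\le\alpha$ and $n''=O(\alpha)$. On $E_\alpha$ we have $|\partial_2\theta|\le\sqrt{\Lambda/2}$ and $|\partial_2^2\theta|\le\Lambda$.

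A solution exists by Proposition 1. Any solution has length at most $2\ell$. By Rolle's theorem it has a horizontal tangent, at which $|Q|\le\alpha$. So (4) gives
$$|\sin\psi|\le|Q|+\alpha\le2\alpha\big(1+\ell\sqrt{\Lambda/2}\big)\le\sqrt6\,\alpha\mu.$$
Hence the solution is a graph with slope in $\mathcal B$. By the integrated Euler–Lagrange equation, this slope is a fixed point of $\mathcal T$.

We have $\Phi_p=n\sin\psi+n'\cos\psi$ and $\Phi_u=-n'\,\partial_2\theta\,\sqrt{1+p^2}$. Also $|p-\sin\psi|\le|p|^3/2$ and $\|\Pi\|\le2$. For $p\in\mathcal B$ it follows that
$$\|\mathcal Tp\|_\infty\le\delta^3+2\alpha\delta+\sqrt6\,\alpha\mu\sqrt{1+\delta^2}\le\delta.$$
Moreover, with absolute implied constants,
$$1-\Phi_{pp}=O(\alpha+\delta^2),\qquad\ell\,\Phi_{pu}=O(\alpha\mu),\qquad\ell^2\Phi_{uu}=O(\alpha\mu^2).$$
As $\mathcal B$ is convex, $\mathcal T$ is Lipschitz on $\mathcal B$ with constant at most $c\alpha\mu^2<1$, once $c$ is large enough. Its fixed point is thus unique, and so is the solution. The bound on $p_j-u'$ follows from $\|u'\|_\infty\le\delta$.

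For VP, $n'(-\theta)=\alpha\sin2\theta$, so (2) gives $p_1=\alpha\sigma_2'$ exactly. For GP, $n'(-\theta)=\alpha\sin2\theta/n$ and $|1/n-1|\le\alpha$, so $\|p_1-\alpha\sigma_2'\|_\infty\le3\alpha^2\mu$. Together with the case $j=1$ and $c\ge3$, this proves the last estimate. $\square$
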